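# Eliciting Expected Shortfall from Separately Scored Reports

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many real-valued reports, each rewarded by its own strictly proper score, are needed to learn exactly the expected shortfall of a random variable with $n$ possible values. This is the elicitation complexity of Lambert, Pennock and Shoham, in which each report is a continuous, nowhere locally constant function of the distribution. Two reports are known to suffice when they are scored jointly. With separate scores, the answer depends sharply on the domain.

On the distributions with full support, the complexity is $\Theta(\log n)$. On all distributions, it lies between $(n-1)/(\lceil\log_2 n\rceil+1)$ and $\lfloor n/2\rfloor+1$, and is at least $\lfloor n/2\rfloor$ for semialgebraic reports. When every probability is at least some $\delta>0$, three reports suffice, and three are needed if $n\ge5$ and $\delta$ is small.

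We also show that no finite family of quantiles and identifiable real functionals determines expected shortfall on all finitely supported distributions on the line. Finally, we give an analytic property that needs $n-1$ separate reports although two joint reports suffice.

**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Elicitation complexity, expected shortfall, scoring rule, prediction market

## 1. INTRODUCTION

Some features of a forecaster's belief cannot be obtained truthfully through a single report, but can be computed from several. Lambert, Pennock and Shoham [12] define the *complexity* of such a feature as the least number of individually elicitable real properties that determine it. In their model it is also the number of prediction markets that must run in parallel to reveal the feature. With $n$ outcomes it is at most $n-1$. They ask for the complexity of common properties, and leave open how it compares with the number of reports needed under one joint score.

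We address these questions for *expected shortfall*, the mean of a loss over its worst $1-\alpha$ fraction of outcomes.

Expected shortfall is not elicitable [10, 14], but becomes so once the $\alpha$-quantile is known [3]. Fissler and Ziegel [7], extending [1], showed that the quantile and the shortfall are jointly elicitable. They used this pair to reject a conjecture of Frongillo and Kash [8], that elicitable vectors are bijective images of vectors of elicitable properties. This leaves open whether three elicitable properties, or any fixed number of them, determine expected shortfall.

The lower bounds we know of stop at two. Frongillo and Kash [9] determine the joint complexity of Bayes risks, and Finocchiaro, Frongillo and Waggoner [5] bound the dimension of convex losses through the affine subspaces contained in level sets. Jia [11] recently obtained unbounded lower bounds for central moments by comparing different level sets. Those bounds also hold for joint scores, so they cannot distinguish joint from separate elicitation.

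In Section 3 we consider the distributions that give every outcome positive probability, and show that the complexity lies between $\frac12\lfloor\log_2 n\rfloor$ and $2\lceil\log_2 n\rceil$. The upper bound comes from a binary search carried out by contracts that are all fixed in advance. The lower bound needs no continuity. It also covers quantiles and all identifiable real functionals, so no finite family of these determines expected shortfall on the real line.

In Section 4 we allow zero probabilities. The complexity then grows exponentially, to at least $(n-1)/(\lceil\log_2 n\rceil+1)$. For semialgebraic reports it is $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+1$. These first two domains are the two that [12] names as usual. With a million outcomes, one needs between 10 and 40 reports on the first, and at least 47,619 on the second.

In Section 5 we show that three reports suffice when all probabilities are at least $\delta>0$, and that this is optimal for $n\ge5$ and small $\delta$. In Section 6 we compute the complexity of concave analytic properties, and obtain a gap of $2$ against $n-1$ between joint and separate scoring. Section 7 interprets the results for prediction markets.

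## 2. MODEL

### 2.1 Setting and notations

Let $\Omega=\{\omega_1,\dots,\omega_n\}$ with $n\ge2$, and write $m=n-1$ and $L=\lceil\log_2 n\rceil$. A loss $Y$ takes the value $y_i$ at $\omega_i$, where $y_1<\dots<y_n$. Fix $\alpha\in(0,1)$. For a distribution $P$, let

$$x_j=P(\{\omega_1,\dots,\omega_j\})-\alpha,\qquad 0\le j\le n .$$

Here $x_0=-\alpha$ and $x_n=1-\alpha$ are constants. We identify $P$ with $x=(x_1,\dots,x_m)\in\mathbb R^m$, so that expectations of random variables are exactly the affine functions of $x$. The point mass at $\omega$ is written $x^\omega$.

The set of all distributions is $\Delta=\{x: x_0\le x_1\le\dots\le x_n\}$. A *domain* is a convex subset of $\Delta$ with nonempty interior. Besides $\Delta$, we use its interior $\Delta^\circ$ and, for $0<\delta<1/n$, the set $\Delta_\delta$ of distributions that give each outcome probability at least $\delta$.

### 2.2 Properties and their complexity

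We use the definitions of [12]. A value of a function $\Gamma:\mathcal D\to\mathbb R$ is *admissible* if it is interior to $\Gamma(\mathcal D)$.

*Definition 1.* An *elicitable property* on a domain $\mathcal D$ is a continuous function $\Gamma:\mathcal D\to\mathbb R$, constant on no nonempty open set, for which there are contracts $s(r)\in\mathbb R^\Omega$ with
$$E_P[s(r)]<E_P[s(\Gamma(P))]$$
whenever $r$ and $\Gamma(P)$ are distinct admissible values.

*Definition 2.* Functions $\Gamma_1,\dots,\Gamma_k$ *determine* $\Gamma$ if $\Gamma=f(\Gamma_1,\dots,\Gamma_k)$ for some function $f$, on which nothing is assumed. The *complexity* $\kappa(\Gamma,\mathcal D)$ is the least number of elicitable properties on $\mathcal D$ that determine $\Gamma$.

The next two lemmas are versions of known facts [12, 13]. We include proofs because the behavior at the boundary of the domain matters here.

LEMMA 1. *Let $\Gamma$ be an elicitable property on $\mathcal D$.*

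*(a) Every level set of $\Gamma$ is convex, and the values of $\Gamma$ at interior points are admissible.*

*(b) For each admissible $r$, there is a hyperplane $H_r$ meeting the interior of $\mathcal D$ such that $\Gamma^{-1}(r)=H_r\cap\mathcal D$.*

*(c) The hyperplane $H_{\Gamma(x)}$ depends continuously on the interior point $x$.*

PROOF. (a) Admissible level sets are convex by [12, Lemma 1]. Suppose the value of $\Gamma$ at a point of a segment exceeded its values at both ends. Some smaller admissible value would then be taken on both sides of that point, contradicting convexity. The same holds for a value below both ends. So $\Gamma$ is monotone on segments, and $\{\Gamma<r\}$, $\{\Gamma=r\}$ and $\{\Gamma>r\}$ are convex for every $r$.

A convex set that is dense in an open set contains that open set. If $r$ is the minimum of $\Gamma$, then $\{\Gamma>r\}$ is convex and dense in $\mathcal D$, so it contains the interior. The maximum is symmetric.

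(b) Choose a nonconstant affine function $h$ with $h\le0$ on $\{\Gamma<r\}$ and $h\ge0$ on $\{\Gamma>r\}$, and let $H_r=\{h=0\}$. Both sets have interior points, so $H_r$ meets the interior of $\mathcal D$.

By the density argument in (a), $\Gamma>r$ at interior points where $h>0$, and $\Gamma<r$ at interior points where $h<0$. Continuity gives $\Gamma=r$ on $H_r\cap\mathcal D$. For any other point of $\mathcal D$, join it to an interior point lying on $H_r$. Monotonicity along this segment shows that its value is not $r$.

(c) Let $x^l\to x$, and suppose the corresponding hyperplanes converge to a hyperplane other than $H_{\Gamma(x)}$. The limit passes through $x$. So for large $l$ they cross $H_{\Gamma(x)}$ inside $\mathcal D$, although distinct level sets are disjoint. $\square$

We call the hyperplanes $H_r$ the *leaves* of $\Gamma$. A *normal* of a leaf is the linear part of an affine equation for it.

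LEMMA 2. *Let $V:\mathbb R\times\mathbb R^m\to\mathbb R$ be continuous, and affine in its second argument. Suppose that for each $x\in\mathcal D$ the function $V(\cdot,x)$ is strictly increasing and has a zero $\Gamma(x)$. Then $\Gamma$ is either constant or an elicitable property.*

PROOF. The inequalities $V(\Gamma(x)-\epsilon,\cdot)<0<V(\Gamma(x)+\epsilon,\cdot)$ persist near $x$, so $\Gamma$ is continuous. If $\Gamma=r$ on an open set, then $V(r,\cdot)$ vanishes identically and $\Gamma$ is constant. The contracts $s(r)(\omega)=-\int_0^rV(t,x^\omega)\,dt$ have expectation $-\int_0^rV(t,x)\,dt$, which is maximal only at $r=\Gamma(x)$. $\square$

In our constructions, a constant report is simply dropped.

### 2.3 Expected shortfall

Let $q_u(P)$ be the lower $u$-quantile of $Y$. The expected shortfall is

$$\mathrm{ES}(P)=\frac1{1-\alpha}\int_\alpha^1q_u(P)\,du .$$

Since $q_u=y_n-\sum_{j=1}^m(y_{j+1}-y_j)\mathbf 1\{u\le x_j+\alpha\}$, we have $\mathrm{ES}=y_n-G$, where

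$$G(x)=\sum_{j=1}^m w_j\,x_j^+,\qquad w_j=\frac{y_{j+1}-y_j}{1-\alpha}>0,$$

and $x_j^+=\max(x_j,0)$. We therefore work with $G$.

The function $\mathrm{ES}$ is constant where $x_m<0$, whereas [12] assumes that targets, too, are nowhere locally constant. The function $\mathrm{ES}-E[Y]$ satisfies that assumption, and its complexity differs from that of $\mathrm{ES}$ by at most one.

Put $w_n=0$ and $S_j=\sum_{i>j}w_ix_i$. The linear forms $S_0,\dots,S_{m-1}$ are independent, and $S_m=S_n=0$. On $\Delta$,

$$G(x)=S_j(x)\quad\text{whenever }x_j\le0\le x_{j+1}. \tag{1}$$

For $0\le a<b\le n$, let

$$F_{ab}=\{x:\ x_0<\dots<x_a<0<x_b<\dots<x_n,\ \ x_i=0\text{ for }a<i<b\}.$$

This set is convex, and is open in the linear subspace $\{x_i=0\text{ for }a<i<b\}$. In particular $F_{0n}=\{0\}$. The open sets $C_j=F_{j,j+1}$ are the *cells*. Their union consists of the distributions in $\Delta^\circ$ with a unique $\alpha$-quantile. If $a\le a'<b'\le b$, then $F_{ab}$ lies in the closure of $F_{a'b'}$.

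The *search tree* has root $(0,n)$. A node $(a,b)$ is terminal if $b=a+1$. Otherwise its children are $(a,c)$ and $(c,b)$, where $c=\lfloor(a+b)/2\rfloor$ is its *midpoint*. The tree has depth $L$.

## 3. POSITIVE PROBABILITIES

### 3.1 A parallel binary search

An experimenter who could ask questions in sequence would descend the search tree, asking for $x_c$ and $S_c-S_b$ at each node. This accumulates the sum in (1), as in a binary indexed tree [4]. We show that two fixed contracts can ask these questions for all nodes of a given depth at once.

Linear interpolation between the boundaries of ordered cells is a known way to obtain a continuous property that locates the cell; see [6] and the work cited there. We add a quadratic term, through which the report also carries an expectation specific to the node.

THEOREM 1. $\kappa(\mathrm{ES},\Delta^\circ)\le2\lceil\log_2n\rceil$.

PROOF. Let $\bar w=\sum_iw_i$. For a nonterminal node $(a,b)$ with midpoint $c$, define

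$$f^1_{ab}=x_c-x_a,\qquad f^2_{ab}=\frac1{\bar w}\sum_{c<i\le b}w_i(x_i-x_a).$$

For a terminal node, let both functions be zero. In all cases $0\le f^e_{ab}\le x_b-x_a$ on $\Delta$.

Fix $d\in\{0,\dots,L-1\}$ and $e\in\{1,2\}$. The intervals $[a,b]$ given by the nodes of depth $d$, together with the terminal nodes of smaller depth, tile $[0,n]$. On each of them put

$$V_{d,e}(t,x)=(1-\theta)x_a+\theta x_b+\theta(1-\theta)f^e_{ab}(x),\qquad \theta=\frac{t-a}{b-a}. \tag{2}$$

The pieces agree at their endpoints. Extend $V_{d,e}$ outside $[0,n]$ with slope one in $t$.

The derivative of (2) in $\theta$ is $x_b-x_a+(1-2\theta)f^e_{ab}$, which is positive for $0<\theta<1$ and $x\in\Delta^\circ$. Also $V_{d,e}(0,x)<0<V_{d,e}(n,x)$. So Lemma 2 applies to the zero $\Gamma_{d,e}$ of $V_{d,e}$.

We recover $G$ from these $2L$ reports. Suppose we have reached a node $(a,b)$ of depth $d$ with $x_a<0<x_b$, and know the values of $x_a$, $x_b$ and $S_b$. This holds at the root.

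If the node is terminal, then $G=S_a=S_b+w_bx_b$ by (1).

Otherwise, both reports $\Gamma_{d,e}(x)$ lie strictly between $a$ and $b$, since $V_{d,e}(a,x)=x_a<0<x_b=V_{d,e}(b,x)$. Hence $\theta(1-\theta)\ne0$ at each report, and setting (2) to zero gives $f^1_{ab}(x)$ and $f^2_{ab}(x)$. These give $x_c$ and $S_c$. If $x_c=0$, then $G=S_c$. If $x_c>0$ we move to $(a,c)$, and if $x_c<0$ we move to $(c,b)$. In either case we know the three values required at the child. $\square$

### 3.2 A lower bound of the same order

Through every point of $\Delta^\circ$ passes an affine subspace of codimension at most two on which $G$ is constant within $\Delta^\circ$. So the dimension of level sets cannot give a growing bound. We instead remove one report at a time, by restricting to a hyperplane on which it is constant. The hyperplane is chosen so that a problem of the same kind, a quarter of the size, remains.

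*Definition 3.* A function on a set $A\subseteq\mathbb R^m$ is *flat* if every point of $A$ lies on a hyperplane $H$ such that the function is constant on $H\cap A$.

For the induction we allow arbitrary constants $x_0<0<x_n$ and arbitrary positive weights $w_1,\dots,w_m$. The function $G$ and the sets $F_{ab}$ are defined as before. Let $\Sigma$ be the union of the cells.

LEMMA 3. *If $n\ge2\cdot4^k$ and $\ell$ is affine, then no $k$ flat functions on $\Sigma$ determine $G+\ell$ on $\Sigma$.*

PROOF. For $k=0$, the function $G+\ell$ is not constant on $\Sigma$. Let $k\ge1$, and suppose that flat functions $\Gamma_1,\dots,\Gamma_k$ determine it.

*Step 1: a child of the root on which the target varies.* Let $j=\lfloor n/2\rfloor$. The function $G+\ell$ is affine on $F_{0j}$ and on $F_{jn}$, and $x_j$ is a free coordinate of both sets. Its two coefficients differ by $w_j$, so one of them is nonzero. Hence the root has a child $(a,b)$ such that $G+\ell$ is not constant on $F_{ab}$. We have $b-a\ge4^k$. Let $c$ be the midpoint of this child.

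*Step 2: a hyperplane that cuts one of its children.* Choose $p\in F_{ac}$ and $q\in F_{cb}$. Every point strictly between $p$ and $q$ has strictly increasing coordinates, negative before index $c$ and positive after it. Choose such a point $z$ with $z_c\ne0$. It lies in $C_{c-1}$ or $C_c$. Let $g$ be the affine function equal to $G+\ell$ on that cell, and therefore on $F_{ab}$.

For each $i$, take a hyperplane $\{h_i=0\}$ through $z$ on which $\Gamma_i$ is constant within $\Sigma$. Near $z$, the function $g$ is constant on the intersection of these hyperplanes. So $g-g(z)$ is a linear combination of the $h_i$. Since $g$ varies on $F_{ab}$, some $h_i$ does not vanish identically there. After renumbering and changing sign, $h=h_k$ is positive somewhere on $F_{ab}$.

By continuity, $h$ is positive somewhere on each of $F_{ac}$ and $F_{cb}$. Since $h(z)=0$, either $h(p)\le0$ or $h(q)\le0$. So on one of these two sets, $h$ is nonconstant and has a zero $z'$. Call that set $F_{a'b'}$, and note that $b'-a'\ge2\cdot4^{k-1}$.

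*Step 3: restriction.* Let $h'$ be the linear part of $h$, and choose a vector $v$ parallel to $F_{a'b'}$ with $h'(v)=1$. For a vector $u$ supported on the indices $a'<i<b'$, put

$$\iota(u)=z'+u-h'(u)v .$$

Then $h(\iota(u))=0$, and $\iota(u)_i=u_i$ for $a'<i<b'$.

Let $\Sigma'$ be the set of such $u$ with $-\epsilon<u_{a'+1}<\dots<u_{b'-1}<\epsilon$ and none of these coordinates zero. For small $\epsilon$, the other coordinates of $\iota(u)$ are close to those of $z'$, and keep their order and signs. Hence $\iota(\Sigma')\subseteq\Sigma$, and on $\Sigma'$,

$$(G+\ell)(\iota(u))=\sum_{a'<i<b'}w_iu_i^++\ell'(u)$$

for an affine function $\ell'$.

The function $\Gamma_k\circ\iota$ is constant. The other functions $\Gamma_i\circ\iota$ are flat on $\Sigma'$, because the preimage of a hyperplane through $\iota(u)$ is a hyperplane or the whole space. So $k-1$ flat functions solve an instance of size $b'-a'\ge2\cdot4^{k-1}$, contradicting the induction hypothesis. $\square$

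THEOREM 2. *Any family of flat functions that determines $\mathrm{ES}$ on the union of the cells has at least $\frac12\lfloor\log_2n\rfloor$ members. In particular,*
$$\tfrac12\lfloor\log_2n\rfloor\le\kappa(\mathrm{ES},\Delta^\circ)\le2\lceil\log_2n\rceil .$$

PROOF. If $k$ functions suffice, Lemma 3 gives $n<2^{2k+1}$, so $\lfloor\log_2n\rfloor\le2k$. Elicitable properties on $\Delta^\circ$ are flat by Lemma 1. The upper bound is Theorem 1. $\square$

A real functional $\Gamma$ on a class of distributions is *identifiable* if there is a real function $v$ such that, for every attained value $r$, we have $\Gamma(P)=r$ exactly when $E_P[v(r,Y)]=0$. Examples are moments, ratios of expectations and expectiles.

COROLLARY 1. *Let $\mathcal P$ be a class of distributions on $\mathbb R$ with finite mean that contains every finitely supported distribution with a unique $\alpha$-quantile. No finite family of lower quantiles and identifiable real functionals determines $\mathrm{ES}$ on $\mathcal P$.*

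PROOF. Fix $n$ support points. An identifiable functional is flat on the union of the cells, since each level set is given by one affine equation. A level set of the lower $\beta$-quantile has the form $\{x_j<\beta-\alpha\le x_{j+1}\}$. Within $\Delta^\circ$ it is the union of the sets $\{(1-\theta)x_j+\theta x_{j+1}=\beta-\alpha\}$ for $0<\theta\le1$, so quantiles are flat too. Apply Theorem 2 and let $n$ grow. $\square$

The corollary covers the class of all distributions with finite mean and a unique $\alpha$-quantile, on which two jointly scored reports suffice [7].

## 4. ARBITRARY PROBABILITIES

On $\Delta$, the functions (2) are only nondecreasing in $t$, so a forecaster may have several optimal reports. The reports that the search actually reads remain unique, and it still returns $\mathrm{ES}$. Definition 1, however, requires every report to be unique and continuous. We show that this requirement has an exponential cost.

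### 4.1 Rigidity of leaves

Let $\Gamma_1,\dots,\Gamma_k$ be elicitable properties on a domain. At an interior point $x$, let $\nu_i(x)$ be a unit normal of the leaf of $\Gamma_i$ through $x$. By Lemma 1, it can be chosen continuously near any given point. Let $W(x)$ be the span of the $k$ normals.

If the $\Gamma_i$ determine a function $\Phi$, then $\Phi$ is constant on the intersection of the leaves. So $d\Phi(x)\in W(x)$ wherever $\Phi$ is differentiable.

We need the next two lemmas for affine $\Phi$ here, and for convex $\Phi$ in Section 6.

LEMMA 4. *Let $\Phi$ be convex and twice continuously differentiable on an open convex subset $U$ of the domain. Suppose that for every $x\in U$ the normals $\nu_i(x)$, $i\in I$, are independent, and that*
$$d\Phi(x)=\sum_{i\in I}\lambda_i(x)\nu_i(x)\quad\text{with every }\lambda_i(x)\ne0 .$$
*Then the span $W_I(x)$ of these normals is locally constant on $U$.*

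PROOF. We first show that $W_I$ agrees at two points of $U$ that share the leaves of all $i\in I$ except one index $j$. Let $A$ be the intersection of the shared leaves, and let $g$ be the restriction of $\Phi$ to $A\cap U$.

For $z\in A\cap U$, the form $dg(z)$ is a nonzero multiple of the restriction of $\nu_j(z)$ to the directions of $A$. That restriction is nonzero by independence. So $W_I(z)$ consists of the linear forms whose restriction is a multiple of $dg(z)$. It remains to show that $dg$ has constant direction, which is immediate if $\Phi$ is affine.

In general, $dg$ vanishes along the leaf of $\Gamma_j$ through $z$, so $g$ is constant on that leaf. The Hessian form of $g$ at $z$ therefore vanishes on the kernel of $dg(z)$. Being positive semidefinite, it is a multiple of $dg(z)\otimes dg(z)$. Along any segment, the derivative of $dg$ is thus a multiple of $dg$, and $dg/\|dg\|$ is constant.

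Now fix $x\in U$ and let $x'$ be close to $x$. For $0\le l\le|I|$, intersect the leaves through $x'$ for the first $l$ indices with the leaves through $x$ for the others. By independence and Lemma 1(c), this intersection contains a point $z^l$ that tends to $x$ as $x'\to x$. So all the $z^l$ lie in $U$ when $x'$ is close enough. Consecutive points differ in at most one leaf, which gives $W_I(x)=W_I(x')$. $\square$

LEMMA 5. *Suppose the $\Gamma_i$ determine $\Phi$, and $\Phi$ is convex and twice continuously differentiable on an open ball $U$ in the domain. Then there are a ball $U'\subseteq U$, an index set $I$, and a fixed space $W'$ of linear forms with the following property. For all $x\in U'$, the normals $\nu_i(x)$, $i\in I$, form a basis of $W'$, and $d\Phi(x)\in W'$.*

PROOF. Take a point of $U$ where $\dim W$ is largest, and select a basis among its normals. On a neighborhood, the normals with the same indices remain a basis of $W(x)$. The coefficients of $d\Phi(x)$ in this basis are continuous. Near a point where the number of nonzero coefficients is largest, their index set $I$ is constant. Apply Lemma 4 there. $\square$

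For an elicitable property $\Gamma$ and a nonempty open interval $T$ of admissible values, let $E(\Gamma,T)$ be the span of the normals of the leaves $H_r$, $r\in T$.

*Definition 4.* The interval $T$ is *stable* for $\Gamma$ if $E(\Gamma,T')=E(\Gamma,T)$ for every nonempty open subinterval $T'$.

Every nonempty open interval of admissible values contains a stable one: take a subinterval that minimizes the dimension of the span.

LEMMA 6. *Suppose that elicitable properties $\Gamma_1,\dots,\Gamma_k$ determine $G$ on $\Delta$. Let $\mathcal T$ be a set of pairs $(i,T)$ with $T$ stable for $\Gamma_i$. Suppose each cell $C_j$ contains a point $p^j$ such that, for every $i$, there is a pair $(i,T_{ij})\in\mathcal T$ with $\Gamma_i(p^j)\in T_{ij}$. Then $|\mathcal T|\ge m$.*

PROOF. Take a ball around $p^j$ in $C_j$ on which each $\Gamma_i$ stays in $T_{ij}$. Lemma 5 gives a smaller ball, an index set $I_j$, and a space $W_j$ containing $dG=S_j$.

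For $i\in I_j$, the values of $\Gamma_i$ on the smaller ball cover an open subinterval of $T_{ij}$. Stability then gives $E(\Gamma_i,T_{ij})\subseteq W_j$.

Let $\mathcal T_j=\{(i,T_{ij}):i\in I_j\}$. The space $W_j$ has a basis with one vector from each space $E(\Gamma_i,T_{ij})$, $i\in I_j$. If a pair already occurs in an earlier $\mathcal T_{j'}$, its basis vector lies in $W_{j'}$. So adding $W_j$ to the earlier spaces raises the dimension by at most the number of new pairs, and

$$\dim(W_0+\dots+W_m)\le|\mathcal T| .$$

This sum contains the $m$ independent forms $S_0,\dots,S_{m-1}$. $\square$

### 4.2 Bounds on the complexity

THEOREM 3. *We have*
$$\frac{n-1}{\lceil\log_2n\rceil+1}\le\kappa(\mathrm{ES},\Delta)\le\lfloor n/2\rfloor+1 .$$
*The upper bound is achieved by semialgebraic properties. Any family of semialgebraic elicitable properties that determines $\mathrm{ES}$ on $\Delta$ has at least $\lfloor n/2\rfloor$ members.*

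PROOF. *General lower bound.* Suppose $\Gamma_1,\dots,\Gamma_k$ determine $G$. We construct points for Lemma 6 using at most $L+1$ stable intervals per property. Let $N$ be a relatively open neighborhood of $0$ in $\Delta$ on which every value of each $\Gamma_i$ is admissible or equals $\Gamma_i(0)$.

We choose a point $p_v\in F_v\cap N$ for each node $v$ of the search tree, working down from the root. At each node, an index $i$ is either *idle* or holds a stable interval containing $\Gamma_i(p_v)$. At the root, $p_v=0$ and every index is idle.

Let $v$ be a child of $u$. Since $p_u$ is in the closure of $F_v$, there is a relatively open ball $B\subseteq F_v\cap N$ on which each property that holds an interval at $u$ stays in that interval. These indices keep their intervals. Treat the indices idle at $u$ in turn:

- If $\Gamma_i$ is constant on the current ball, $i$ stays idle.
- Otherwise $\Gamma_i(B)$ contains a stable interval. Assign it to $i$, and shrink $B$ so that $\Gamma_i$ stays in it.

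Finally, choose $p_v$ in the remaining ball.

If $i$ is idle at $v$, then $\Gamma_i$ has a constant value $r$ on a relatively open subset of $F_v$. We claim that $r=\Gamma_i(0)$. If $r$ is not admissible, this follows from the choice of $N$. If $r$ is admissible, its leaf contains the affine hull of $F_v$, which contains $0$. The claim then follows from Lemma 1(b).

Suppose $i$ were idle at two nodes, neither an ancestor of the other. The coordinates forced to vanish at these nodes form disjoint sets, so the two corresponding linear subspaces span $\mathbb R^m$. The convex level set of $\Gamma_i$ through $0$ would then have nonempty interior, contradicting Definition 1. For the same reason, $i$ is not idle at a terminal node, whose set $F_v$ is open.

The nodes where $i$ is idle therefore form a path of at most $L$ nonterminal nodes, starting at the root. New intervals are assigned to $i$ only at children of these nodes that lie off the path, and there are at most $L+1$ of those. The terminal nodes supply a point in every cell, so Lemma 6 gives $m\le k(L+1)$.

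*Semialgebraic lower bound.* If $\Gamma_i$ is semialgebraic, so is the unit normal of its leaf $H_r$, oriented toward larger values, as a function of $r$. A semialgebraic function of one variable is analytic outside a finite set [2]. An interval on which the normal is analytic is stable, because a linear relation that holds on a subinterval holds throughout.

Hence at most two stable intervals cover all admissible values close to $\Gamma_i(0)$ but different from it. Each cell has points arbitrarily close to $0$ that avoid the $k$ level sets through $0$. Lemma 6 gives $m\le2k$, that is, $k\ge\lfloor n/2\rfloor$.

*Upper bound.* Let $c=\lfloor n/2\rfloor$. We use the expectations $x_c$ and $S_c$, and for $1\le i<c$ the function

$$\Gamma_i(x)=\begin{cases}x_c/(2+x_i)&\text{if }x_c\ge0,\\ x_c/(2+x_{c+i})&\text{if }x_c\le0.\end{cases}$$

Lemma 2 applies, with $V(t,x)=t(2+x_i)-x_c$ for $t\ge0$ and $V(t,x)=t(2+x_{c+i})-x_c$ for $t\le0$. There are three cases.

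- If $x_c=0$, then $G=S_c$.
- If $x_c>0$, we recover $x_1,\dots,x_{c-1}$, and $G=S_c+\sum_{i\le c}w_ix_i^+$.
- If $x_c<0$, we recover $x_{c+1},\dots,x_{2c-1}$. Since $m\le2c$, at most one coordinate after $c$ is missing, and $S_c$ supplies it. Then $G=\sum_{i>c}w_ix_i^+$.

This uses at most $c+1$ properties, all semialgebraic. $\square$

## 5. PROBABILITIES BOUNDED AWAY FROM ZERO

Both lower bounds use points at which many of the hyperplanes $\{x_j=0\}$ meet. When these hyperplanes stay apart, three small perturbations of one report are enough.

LEMMA 7. *Let $\xi_1,\dots,\xi_m$ be affine functions with $\xi_{j+1}-\xi_j\ge\delta>0$ on a domain. Then $\sum_jw_j\xi_j^+$ has complexity at most three on that domain.*

PROOF. Put $R_j=\sum_{j<i\le m}w_i\xi_i$, and let $M>0$ bound all the $|R_j|$ on the domain. Suppressing the argument $x$, define for $1\le j\le m$

$$h(2j-1)=\xi_j-\delta/4,\qquad h(2j)=\xi_j+\delta/4,$$
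$$R(2j-1)=R_{j-1},\qquad R(2j)=R_j,$$

and interpolate linearly. Outside $[1,2m]$, let $h$ have slope $\delta/2$ and let $R$ be constant. Everywhere, $h$ has slope at least $\delta/2$, and $R$ has slope at most $2M$ in absolute value.

Let $\eta=\delta/8$. The three functions

$$h+\eta,\qquad h+\eta R/M,\qquad h-\eta$$

satisfy the hypotheses of Lemma 2. Their zeros obey $t_1\le t_2\le t_3$ and $0<t_3-t_1\le1/2$. Let $I_j=[2j-1,2j]$, with $I_1$ extended to $-\infty$ and $I_m$ to $+\infty$.

Suppose first that $[t_1,t_3]\subseteq I_j$. On this interval $h(t)-\xi_j$ is a known function of $t$, so $h(t_1)=-\eta$ gives $\xi_j$. We then know $h(t_2)$, and hence $R(t_2)=-Mh(t_2)/\eta$. This differs from $R_j$ by a known multiple of $\xi_j$. Monotonicity of $h$ gives $\xi_i<0$ for $i<j$ and $\xi_i>0$ for $i>j$. The target is $R_j+w_j\xi_j^+$.

Otherwise $[t_1,t_3]$ meets a gap $(2j,2j+1)$ with $1\le j<m$, and lies in $(2j-1,2j+2)$. There $h(t)$ equals $(1-\theta)\xi_j+\theta\xi_{j+1}$ plus a known function of $t$, where $\theta$ is $t-2j$ clipped to $[0,1]$. The values of $\theta$ at $t_1$ and $t_3$ differ, so the equations $h(t_1)=-\eta$ and $h(t_3)=\eta$ give $\xi_j$ and $\xi_{j+1}$.

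As before we obtain $R(t_2)$, which differs from $R_{j+1}$ by a known combination of $\xi_j$ and $\xi_{j+1}$. Now $\xi_i<0$ for $i<j$ and $\xi_i>0$ for $i>j+1$. The target is $R_{j+1}+w_j\xi_j^++w_{j+1}\xi_{j+1}^+$. $\square$

THEOREM 4. *For every $0<\delta<1/n$, we have $\kappa(\mathrm{ES},\Delta_\delta)\le3$. Equality holds if $n\ge5$ and $\delta$ is small enough, depending on $\alpha$ and $Y$.*

PROOF. The upper bound is Lemma 7 with $\xi_j=x_j$.

Let $n\ge5$. For $j=1,2,3$, there is a point of $\Delta^\circ$ with $x_j=0$ and $S_1>0$: since $j<m$, it suffices to take the negative coordinates close to zero. Scaling these points toward $0$, we obtain $z^1,z^2,z^3\in\Delta^\circ$ with $z^j_j=0$, all on one hyperplane $H=\{S_1=\sigma\}$. Take $\delta$ small enough that they are interior to $\Delta_\delta$, and suppose that two elicitable properties determine $G$ there.

Near $z^j$ we have $G=\max(S_{j-1},S_j)$, with equality of the two forms at $z^j$. If this maximum is constant along a line through $z^j$ near that point, both forms vanish on the direction of the line. Hence

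$$W(z^j)=\operatorname{span}(S_{j-1},S_j),\qquad j=1,2,3 .$$

In particular $S_1\notin W(z^3)$, so $H$ is not a leaf of either property.

The open segment from $z^1$ to $z^2$ lies in $H\cap C_1$. At each of its points $x$, we have $S_1\in W(x)$, and neither normal is proportional to $S_1$. So the normals are independent and both occur in the expansion of $S_1$. The same holds near $x$.

By Lemma 4, $W$ is one fixed two-dimensional space along the open segment. By continuity of the normals, this space contains $W(z^1)$ and $W(z^2)$. It then contains the independent forms $S_0,S_1,S_2$, a contradiction. $\square$

The same construction shows that our lower bounds are specific to exact recovery.

COROLLARY 2. *For every $\epsilon>0$, some function of at most three elicitable properties on $\Delta$ is within $\epsilon$ of $\mathrm{ES}$ everywhere.*

PROOF. Apply Lemma 7 on $\Delta$ with $\xi_j=x_j+j\delta$. The error is at most $m\delta\sum_jw_j$. $\square$

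## 6. VECTORS OF PROPERTIES

A vector of properties is *jointly elicitable* if one score, depending on all the reports, has its expectation uniquely maximized at the true vector. We now show how much can be lost by requiring each component to be elicitable.

The savings in Sections 3 to 5 rely on reports that carry different expectations in different regions. For concave analytic targets, no saving over plain expectations is possible. This is related in spirit to the conjecture in [8] that nonseparable scores are confined to expectations and their ratios. Jia [11] also uses a fixed space containing many gradients, obtained by a different argument.

THEOREM 5. *Let $\Gamma$ be nonconstant, concave and continuous on a domain $\mathcal D$, and real analytic on its interior. Then $\kappa(\Gamma,\mathcal D)$ is the dimension of the span of the forms $d\Gamma(x)$ over all interior points $x$.*

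PROOF. A basis of that span is a family of expectations, and it determines $\Gamma$ on the interior. If two arbitrary points have the same values of these expectations, move both toward one interior point in the same proportion. Continuity shows that they have the same value of $\Gamma$.

Conversely, suppose $k$ elicitable properties determine $\Gamma$. Lemma 5, applied to $-\Gamma$, gives a ball on which $d\Gamma$ lies in a fixed space of dimension at most $k$. By analyticity it lies in that space throughout the interior. $\square$

COROLLARY 3. *Let $\phi(u)=\sqrt{1+u^2}$. Let $B(P)$ be the minimum over $r$ of $E_P[\phi(r-Y)]$, and let $\rho(P)$ be the minimizer. On every domain, the pair $(\rho,B)$ is jointly elicitable and has analytic components, while $B$ has complexity $n-1$.*

PROOF. Since $\phi''>0$, the minimizer is unique, and is analytic by the implicit function theorem. So $B$ is analytic. It is concave as a minimum of affine functions.

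Joint elicitability is an instance of the Bayes risk theorem of [9]. Explicitly, pay $e^{-b}(b+1-\phi(r-Y))$ for the report $(r,b)$. For each $b$ the unique best $r$ is $\rho(P)$. The resulting expected payment has derivative $e^{-b}(B(P)-b)$ in $b$.

The derivative of $B$ along a signed measure $Q$ of total mass zero is $\sum_iQ_i\phi(\rho(P)-y_i)$. Suppose it vanishes at every interior point. The minimizer takes an interval of values, so by analyticity $\sum_iQ_i\phi''(r-y_i)=0$ for all real $r$.

The function $\phi''$ is integrable and positive, so its Fourier transform is nonzero near the origin. Hence $\sum_iQ_i\exp(-\sqrt{-1}\,\zeta y_i)=0$ for all small $\zeta$, which forces $Q=0$. The forms $dB$ therefore span a space of dimension $n-1$, and Theorem 5 applies. $\square$

## 7. APPLICATION TO PREDICTION MARKETS

In the market model of [12], traders are risk neutral and each market offers one continuously indexed family of securities. Such a market can reveal exactly the elicitable properties [12, Theorem 7]. Theorems 2, 3 and 4 therefore bound the number of parallel markets needed to reveal expected shortfall on each of the three domains.

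The securities behind Theorem 1 are simple. In market $(d,e)$, the security of index $t\in[0,n]$ has the fixed price $1-\alpha$ and pays

$$1-\alpha-V_{d,e}(t,x^\omega)$$

at outcome $\omega$. If $t$ belongs to the tile $[a,b]$, the payoff at $\omega_i$ is $0$ for $i\le a$, is $1$ for $i>b$, and lies in $[0,1]$ otherwise. A buyer with belief $x\in\Delta^\circ$ expects the profit $-V_{d,e}(t,x)$, which changes sign exactly at $t=\Gamma_{d,e}(x)$.

Each market is thus a spread bet on the $\alpha$-quantile, with partial payoffs near the threshold. The markets differ only in the width and shape of those partial payoffs. For beliefs of full support, their equilibrium indices together determine expected shortfall exactly.

## 8. CONCLUSION

We studied exact elicitation from separately scored reports, with $n$ outcomes. Our results are the following.

1. On distributions with full support, expected shortfall has complexity between $\frac12\lfloor\log_2n\rfloor$ and $2\lceil\log_2n\rceil$.

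2. On the finitely supported distributions on the line, no finite family of lower quantiles and identifiable real functionals determines it.

3. On the closed simplex, its complexity is between $(n-1)/(\lceil\log_2n\rceil+1)$ and $\lfloor n/2\rfloor+1$. For semialgebraic reports, the upper bound is optimal to within one.

4. When all probabilities are at least $\delta>0$, its complexity is at most three, with equality for $n\ge5$ and small $\delta$.

5. A component of a jointly elicitable analytic pair can have the largest possible complexity, $n-1$.

Two gaps remain. The bounds on the open simplex differ by a factor of about four. On the closed simplex, we do not know whether the logarithmic factor can be removed for merely continuous reports.

Our constructions also leave a question of precision. The decoders divide by quantities that can be small, and we have made no claim about their sensitivity to errors in the reports. It would be useful to know the tradeoff between the number of markets and the accuracy required of each.

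## 9. REFERENCES

[1] C. Acerbi and B. Székely. Backtesting expected shortfall. *Risk*, December 2014.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] S. Emmer, M. Kratz, and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 18(2):31–60, 2015.

[4] P. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24(3):327–336, 1994.

[5] J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

[6] J. Finocchiaro, V. Ganson, and D. Khurana. Smoothed elicitation complexity for approximate Γ-calibration of discrete classification tasks. arXiv:2605.23017, 2026.

[7] T. Fissler and J. Ziegel. Higher order elicitability and Osband's principle. *The Annals of Statistics*, 44(4):1680–1707, 2016.

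[8] R. Frongillo and I. Kash. Vector-valued property elicitation. In *Proceedings of the 28th Conference on Learning Theory*, pages 710–727, 2015.

[9] R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108(4):857–879, 2021.

[10] T. Gneiting. Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106(494):746–762, 2011.

[11] J. Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.

[12] N. Lambert, D. Pennock, and Y. Shoham. Eliciting properties of probability distributions. In *Proceedings of the 9th ACM Conference on Electronic Commerce*, pages 129–138, 2008.

[13] I. Steinwart, C. Pasin, R. Williamson, and S. Zhang. Elicitation and identification of properties. In *Proceedings of the 27th Conference on Learning Theory*, pages 482–526, 2014.

[14] S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16(2):419–441, 2006.
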